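# Private Kernel Prediction Must Remember Its Test Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of dimension-independent private prediction with kernels. Jain & Thakurta (2013) showed that a learner who receives the test points can answer exponentially many of them privately, with error independent of the dimension $d$. Their learner builds its predictor out of test points that it stores. We prove that this is unavoidable. We measure the total information that an arbitrary interactive predictor retains about its test points, and show that it obeys an all-or-nothing law. Let $\sigma$ be the noise level of output perturbation. For $T$ adaptively chosen test points and the standard kernels, error $O(\sigma\min\{\sqrt d,T^{1/4}\})$ is possible while retaining nothing. Improving this error by a large enough constant factor requires retaining $\Omega(\min\{d,\sqrt T\})$ bits. For Gaussian kernels of small bandwidth and large $T$, the optimal retention at error $\alpha$ jumps from zero to $\tilde\Theta(d/\alpha^2)$ bits, the content of about $1/\alpha^2$ complete test points. The lower bounds give the predictor free access to its training data, unlimited randomness and unlimited computation. They also hold under computational privacy.

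## 1. Introduction

A prediction service handles two kinds of sensitive data: the records on which it was trained, and the test points that its users submit. Work on private learning mostly protects the first kind (Rubinstein et al., 2009; Chaudhuri et al., 2011). If the learned model is published and has to be accurate at every point, this protection needs a training set that grows with the dimension.

Jain & Thakurta (2013) proposed a way around the dimension for kernel methods. In their *interactive* model the learner publishes nothing and answers test points as they arrive. Its error is independent of the dimension and grows only logarithmically with the number of test points, even when these are chosen adaptively. By comparison, their *non-interactive* algorithm, which publishes a model, needs $d\lesssim n^2$ for $n$ training points.

However, the interactive learner differs from a published model in three ways. It keeps the model hidden. It can return to the training data and change its noise over time. It can also remember its users' test points, and indeed its predictions are kernel expansions over stored test points. The first two abilities cost the users nothing, while the third requires a log of their data. It is natural to ask which of them removes the dimension.

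In this work, we show that it is the third, and we determine how much must be remembered. A hidden model that may be retrained and re-randomized before every answer gains only a constant factor over output perturbation, unless it records a large amount of information about its test points. Once there are at least about $d^2$ test points, the dimension is paid either with about $\sqrt d$ training points or with about $d$ bits of test data.

The difficulty in proving this is that the predictor may use a different function in every round. An attack that first learns the predictor's noise and then exploits it may be exploiting noise that is gone. Our key idea is to perform the steps of such an attack *in a random order*. Their total effect then becomes a sum of squares, however the predictor varies. The predictor can spoil this only by recording information about the queries.

### 1.1. Contributions

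**Interactive:** We prove a lower bound on retained information that holds for every private interactive predictor (Theorem 4). For Gaussian kernels of small bandwidth it is $\Omega(d/\alpha^2)$, and a variant of the algorithm of Jain & Thakurta matches it up to a logarithmic factor (Corollary 6).

**Non-interactive:** We determine, up to constant factors, the optimal error of predictors that retain nothing (Corollary 8). These include published models, obfuscated programs and periodically retrained services. The restriction $d\lesssim n^2$ is therefore necessary even if the published model is a black box that need only be accurate at points an efficient user can find.

## 2. Related work

Private kernel learning began with Rubinstein et al. (2009) and Chaudhuri et al. (2011). Hall et al. (2013) release a function by adding a Gaussian process. Later dimension-independent guarantees (Jain & Thakurta, 2014; Bassily et al., 2022; Lee et al., 2025) concern test points that do not depend on the learner's answers.

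The closest earlier result is by Dwork, Naor & Vadhan (2012). They show that a stateless private mechanism can answer only about $n^2$ counting queries, while a stateful one can answer exponentially many. Cohen et al. (2026) extend that attack to mechanisms that forget a prefix of their history. Both attacks fix their queries in advance. No such attack can work for kernels, because the mechanism of Hall et al. is stateless and answers exponentially many fixed test points. Our attack is adaptive, and it measures how much state is needed. The space lower bounds of Dinur et al. (2023) and Epasto et al. (2026) concern algorithms that cannot store their private input. Our predictors have their training data for free.

Fingerprinting gives $\sqrt d$ lower bounds when the output contains an estimate of a mean (Bun et al., 2014; Dwork et al., 2015). Ghazi et al. (2021) apply it to robust learners that output a halfspace. We use the same correlation test, along with the replication trick of Steinke & Ullman (2016). Our main task is to produce a vector to test.

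Adding up random queries signed by their answers is a familiar way to attack linear sketches (Ahmadian et al., 2025; see also Hardt & Woodruff, 2013; Cohen & Stemmer, 2026). There the algorithm sees only a sketch of each query, while our predictor sees all of it. Gribelyuk et al. (2026) achieve robustness in small space by repeatedly sketching recent inputs. This is why we count all the information ever recorded, and not the space in use at one time.

Our proof also borrows the steering of a gradually revealed random point (Lehec, 2013; Etesami et al., 2020), one-point gradient estimates (Flaxman et al., 2005), and the use of online linear learning to control averaged gradients (Cutkosky et al., 2023). Our upper bounds combine known ideas, credited below, and are included to show tightness.

## 3. Preliminaries

**Privacy:** A *user* has coins $\omega$, with any distribution. In each round $t=1,\dots,T$ it chooses a test point $z_t$ as a function of $\omega$ and the earlier answers. Its *view* consists of $\omega$ and all the answers. A single user may stand for many cooperating people.

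**Definition 1** (Differential privacy; Dwork et al., 2006). *A predictor is $(\epsilon,\delta)$-private if, for every user, all datasets $\mathcal G,\mathcal G'$ that differ in one point, and every set $\mathcal O$ of views,*
$$\Pr_{\mathcal G}[\mathcal O]\le e^\epsilon\Pr_{\mathcal G'}[\mathcal O]+\delta .$$

Throughout, $\epsilon\le1$ and $\delta\le1/2$. Logarithms are natural, and information is measured in nats.

**Kernel Methods:** Let $\mathcal X$ be the unit ball of $\mathbb R^d$. The kernel is $K(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\|\phi(x)\|\le1$ and $\phi$ is $L_\phi$-Lipschitz. For $\mathcal G\in(\mathcal X\times\{\pm1\})^n$, the support vector machine is
$$w^*=\arg\min_w\ \frac1n\sum_{i=1}^n\max\{0,1-y_i\langle w,\phi(x_i)\rangle\}+\frac\lambda2\|w\|^2,\qquad f^*(z)=\langle w^*,\phi(z)\rangle .$$
Changing one point moves $w^*$ by at most $2/(\lambda n)$ (Jain & Thakurta, 2013, Eq. (3)). Put
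$$\sigma=\frac{\sqrt{\log(1/\delta)}}{\lambda n\epsilon}.$$
By the Gaussian mechanism, adding $N(0,16\sigma^2I)$ to a fixed finite-dimensional orthogonal projection of $w^*$ is $(\epsilon,\delta)$-private.

## 4. Problem Formulation

A *predictor* has the dataset $\mathcal G$, an unlimited random tape $r$, and a *log*. In round $t$ it returns
$$\hat y_t=\mathcal A_t(\mathcal G,r,\ell_1,\dots,\ell_{t-1},z_t).$$
It then appends an entry $\ell_t$ to the log. The entry is computed from the same arguments, possibly with extra coins that are then discarded. The maps $\mathcal A_t$ are arbitrary measurable functions, and the log need not be private. Every interactive algorithm has this form, since it may take $\ell_t=z_t$. We write $\Lambda=(\ell_1,\dots,\ell_T)$.

**Definition 2** (Accuracy and retention). *A predictor is $\alpha$-accurate if*
$$\frac1T\sum_{t=1}^T\mathbb E\,|\hat y_t-f^*(z_t)|\le\alpha$$
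*for every user and every dataset with $\|w^*\|\le1$. Its retention is*
$$\mathcal I=\sup_{\mathcal G,\ \text{user}}\ \sum_{t=1}^T I(z_t;\ell_t\mid r,\ell_{<t}).$$

The point $z_t$ is a function of $(\omega,r,\ell_{<t})$, and $\ell_t$ depends on $\omega$ only through $z_t$. So by the chain rule the sum equals $I(\omega;\Lambda\mid r)$. In particular, a predictor with at most $e^b$ possible logs has retention at most $b$. Any state that evolves independently of the test points is free, since it can be recomputed from $(\mathcal G,r,t)$.

Our lower bound needs the kernel to tell near points from unrelated ones, in $B$ separate regions.

**Definition 3** (Patches). *$K$ has $B$ patches of dimension $D$ and gap $\gamma$ if there are measurable maps $\psi_1,\dots,\psi_B$ from the unit sphere of $\mathbb R^D$ to $\mathcal X$, and a number $\theta$, such that:*

1. *$K(\psi_b(x),\psi_b(z))\ge\theta+\gamma$ whenever $\langle x,z\rangle\ge1/2$;*
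2. *$K(\psi_b(x),\psi_b(z))\le\theta-\gamma$ whenever $|\langle x,z\rangle|\le1/4$;*
3. *$|K(\psi_b(x),\psi_{b'}(z))|\le\gamma/(2B)$ whenever $b\ne b'$.*

Necessarily $\gamma\le1$, and the property passes to smaller $B$ and $D$.

Suppose that on the unit sphere $K$ is a nonconstant power series in $\langle x,z\rangle$ with nonnegative coefficients. Then the sphere is a patch of dimension $d$, with a gap independent of $d$. This covers the linear, polynomial and Gaussian kernels.

The Gaussian kernel $e^{-\|x-z\|^2/\tau^2}$ with $\tau\le1/16$ has many patches. The ball of radius $1/2$ contains $2^d$ points $o_b$ at mutual distance at least $1/4$. The maps $\psi_b(x)=o_b+\tau x$ have images at mutual distance at least $1/8$. Since $e^{-1}-e^{-3/2}>0.14$, they give $B$ patches of dimension $d$ and gap $0.07$ for every
$$B\le\min\{2^d,\ 0.035\,e^{1/(64\tau^2)}\}.\tag{1}$$

## 5. Interactive Model

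**Example Scenario:** A laboratory offers a diagnostic service trained on patient records. It promises differential privacy to those patients, and it would like to promise its clients that their submissions are not kept. The next theorem says when the two promises are incompatible with accuracy.

### 5.1. Lower bound

**Theorem 4** (Retention lower bound). *There is an absolute constant $c>0$ for which the following holds. Let $K$ have $B$ patches of dimension $D$ and gap $\gamma$. Suppose that*
$$e^{-cD}\le\delta\le cn^{-3},\qquad T\ge BD^2/c,\qquad B\alpha\max\{\alpha,\lambda\}\le c\gamma^2,$$
*and that*
$$\frac1{\lambda n}\le\alpha\le c\,\gamma\,\sigma\sqrt D .$$
*Then every $(\epsilon,\delta)$-private, $\alpha$-accurate predictor has retention at least $cBD$.*

See Appendix A for the proof. It uses Definition 1 only for a user and tests that perform polynomially many arithmetic operations, Gaussian draws and evaluations of the maps $\psi_b$. The theorem therefore holds even if privacy is required only against such efficient adversaries.

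**Main Algorithmic Idea:** In each patch, the training data form a cluster near a Gaussian point $m$ known to the user. The user writes $m$ as the endpoint of a random walk with $N\approx D^2$ steps $v_1,\dots,v_N$. Queries at the start of the walk are unrelated to the cluster, and queries at its end are close to it. So the predictor's smoothed answer has to rise along the walk.

It can rise only if its gradient before step $i$ is correlated with $v_i$. A query made before step $i$ does not contain $v_i$, so the correlation must come from the training data or from the log. Privacy limits the first source, and retention limits the second.

The user cancels the remaining rise by probing the gradient once at each step and pushing the rest of the walk downhill. A probe made in round $t'$ affects all later rounds $t$. If $t'$ is random, the average effect is governed by
$$\sum_{t'<t}\langle g^{t'},g^t\rangle\approx\tfrac12\Big\|\sum_tg^t\Big\|^2,$$
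where $g^t$ is the gradient in round $t$. This has the right sign for every sequence of gradients.

Algorithm 1 gives the user's strategy in one patch. We fix
$$\rho=1/100,\qquad N=\rho^{-4}D^2,\qquad\eta=N^{-1/2}=\rho^2/D.$$
To *ask* $q\in\mathbb R^D$ means to submit $\psi_b(q/\|q\|)$, and to record $+1$ if the answer is at least a fixed threshold and $-1$ otherwise.

> **Algorithm 1** Random-Order Attack
>
> **Require:** a block of $M\ge N/\rho^2$ rounds; vectors $v_1,\dots,v_N\in\mathbb R^D$.
>
> 1. Draw a uniformly random sequence $t_1,\dots,t_N$ of distinct rounds of the block, and independent $\xi_1,\dots,\xi_N\sim N(0,I_D)$. Let $A_i$ be the block without $t_1,\dots,t_{i-1}$. Let $j_i$ be the rank of $t_i$ in $A_i$.
> 2. For each round $t$, put $u_0^t=0$ and $s_0^t=\sqrt{1+2\rho^2}$. For $i\ge1$, define
> $$\beta_i=\frac{\rho}{s_{i-1}^{t_i}}\cdot\frac{|A_i|+j_i}{2|A_i|},\qquad\kappa_i^t=\rho^4\beta_i\,\mathbf 1[t>t_i],$$
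> $$u_i^t=u_{i-1}^t+\eta\,(v_i-\kappa_i^tY_i\xi_i),\qquad(s_i^t)^2=(s_{i-1}^t)^2-\eta^2\big(1+(\kappa_i^t)^2\big).$$
> 3. In round $t=t_i$, ask the *probe* $u_{i-1}^t+s_{i-1}^t\xi_i$. Let $Y_i$ be the recorded sign.
> 4. In every other round $t$, called *free*, draw a fresh $\xi\sim N(0,I_D)$. With equal probability, ask the *near* query $u_N^t+s_N^t\xi$ or the *far* query $s_0^t\xi$.

Round $t$ uses $Y_i$ only if $t_i<t$, so the strategy can be run online. By induction, $s_i^t\ge\rho$ and $\beta_i\le1$. Also $(s_N^t)^2\le2\rho^2$.

### 5.2. A matching algorithm

Algorithm 2 uses the update rule of Jain & Thakurta (2013), which comes from Gupta et al. (2012). It rounds the test points and checks its predictions against one perturbed model. The analysis counts transcripts, as in Blum & Hardt (2015).

> **Algorithm 2** Prediction from Stored Test Points
>
> 1. Put $\alpha_0=\alpha/5$. Fix a smallest $(\alpha_0/L_\phi)$-net $\mathcal N$ of $\mathcal X$.
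> 2. Project $w^*$ onto the span of $\phi(\mathcal N)$ and add $N(0,16\sigma^2I)$, obtaining $\hat w$. Set $w=0$.
> 3. In round $t$, round $z_t$ to a nearest $\bar z\in\mathcal N$. While $\Delta=\langle\hat w-w,\phi(\bar z)\rangle$ has $|\Delta|>2\alpha_0$ and fewer than $\lceil\alpha_0^{-2}\rceil$ updates have been made in total, set $w\leftarrow w+\alpha_0\,\mathrm{sign}(\Delta)\phi(\bar z)$ and log $(\bar z,\mathrm{sign}(\Delta))$.
> 4. Answer $\langle w,\phi(\bar z)\rangle$, clipped to $[-1,1]$.

**Theorem 5** (Retention upper bound). *Algorithm 2 is $(\epsilon,\delta)$-private. For $\alpha\le1$, its retention is*
$$O\!\left(\frac{d\log(2+L_\phi/\alpha)+\log T}{\alpha^2}\right).$$
*It is $\alpha$-accurate if $\alpha\ge C\sqrt\sigma\log^{1/4}(3T)$, for an absolute constant $C$.*

See Appendix B for the proof. Together with Theorem 7 below, the two bounds give the following.

**Corollary 6** (All or nothing). *There are absolute constants $c,C>0$ for which the following holds. Let $K$ be the Gaussian kernel with $\tau\le1/16$. Suppose that $e^{-cd}\le\delta\le cn^{-3}$, that $d^2/\alpha^2\le T\le2^d$, and that*
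$$\max\{\lambda,\,2^{-d/2},\,e^{-1/(128\tau^2)}\}\le\alpha\le c .$$
*Let $\mathcal I^*$ be the optimal retention of an $(\epsilon,\delta)$-private, $\alpha$-accurate predictor.*

1. *If $\alpha\ge C\sigma\sqrt{d\log(1/\tau)}$, then $\mathcal I^*=0$.*
2. *If $C\sqrt\sigma\log^{1/4}T\le\alpha\le c\,\sigma\sqrt d$, then*
$$c\,\frac d{\alpha^2}\ \le\ \mathcal I^*\ \le\ C\,\frac d{\alpha^2}\log\frac1{\tau\alpha}.$$

The second range is where interaction improves on output perturbation. In it, a predictor whose log consists of rounded test points must store $\tilde\Omega(1/\alpha^2)$ of them. Up to logarithmic factors, this is the number that the algorithm of Jain & Thakurta allows itself to store. Sketching the points, or choosing them more cleverly, cannot save more than a logarithmic factor.

## 6. Non-Interactive Setting

A published model has retention zero. So does any service whose answer depends only on the training data, shared randomness, the time and the current test point. For this class, output perturbation with fresh noise on each answer gives the following bound. The $T^{1/4}$ calculation follows Russo & Zou (2016) and Wang et al. (2016).

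**Theorem 7** (Error bound without retention). *There is an $(\epsilon,\delta)$-private predictor with retention zero and error*
$$O\Big(\sigma\min\big\{\sqrt{d\log(2+L_\phi)},\ T^{1/4}\big\}\Big).$$

**Corollary 8** (Optimal error). *Fix the linear kernel, a polynomial kernel $((1+\langle x,z\rangle)/2)^k$ with $k\ge1$, or a Gaussian kernel. There are constants $c',C'>0$, depending only on this choice, for which the following holds. Suppose that $C'/n\le\lambda\le1$, $\delta\le c'n^{-3}$ and $\min\{d,\sqrt T\}\ge C'\log(1/\delta)$. Put*
$$\alpha^*=\min\left\{1,\ \frac{\min\{\sqrt d,\,T^{1/4}\}\sqrt{\log(1/\delta)}}{\lambda n\epsilon}\right\}.$$
*Some $(\epsilon,\delta)$-private predictor with retention zero is $C'\alpha^*$-accurate. Every $(\epsilon,\delta)$-private, $c'\alpha^*$-accurate predictor has retention at least $c'\min\{d,\sqrt T\}$.*

See Appendix C for the proofs. Thus, in high dimension and at small constant error, a predictor that keeps nothing about its test points can answer $\tilde\Theta((\lambda n\epsilon)^4)$ adaptive queries. One that stores a constant number of them can answer exponentially many. Obfuscation separates computational from statistical privacy for some tasks (Ghazi et al., 2023), but it cannot improve this rate.

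**Limitations:** Retention is cumulative, so we do not bound working space. We show that information about the test points must be recorded, and do not claim that other users can read it. For $T\ll d^2/\alpha^2$ we locate the error at which retention becomes necessary, but do not give matching bounds on its amount. The constants are not optimized.

## A. Interactive Model: Lower Bound

### A.1. Tools

Write $\|X\|_{L_2}=(\mathbb E\|X\|^2)^{1/2}$. We use the following standard results (Talagrand, 1996; Boucheron et al., 2013).

**Theorem 9.**

1. *(Donsker–Varadhan.) $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$.*
2. *(Talagrand.) A vector $X\sim P$ can be coupled with $\tilde X\sim N(0,I)$ so that $\mathbb E\|X-\tilde X\|^2\le2\,\mathrm{KL}(P\|N(0,I))$.*
3. *(Poincaré.) For a smooth vector-valued map $F$ and $\xi\sim N(0,I)$, we have $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|^2\le\mathbb E\|\nabla F(\xi)\|_{\mathrm F}^2$.*

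**Lemma 10.** *Suppose that under $Q$, for each unit vector $e$, we have $|\langle e,X\rangle|\le|Z|$ for some standard normal $Z$. Then $\|\mathbb E_PX-\mathbb E_QX\|\le3\sqrt{\mathrm{KL}(P\|Q)}$.*

*Proof.* Let $U=\langle e,X\rangle$ and $x>0$. Symmetrization and convexity give
$$\mathbb E_Qe^{x(U-\mathbb E_QU)}\le\mathbb E_Q\cosh(2xU)\le e^{2x^2}.$$
By Theorem 9(1), $\mathbb E_PU-\mathbb E_QU\le\mathrm{KL}(P\|Q)/x+2x$. Optimize over $x$ and $e$. □

For $|h|\le1$ and $s\ge\rho$, the smoothing $G(u)=\mathbb E\,h(u+s\xi)$ satisfies
$$\nabla G(u)=\frac{\mathbb E[h(u+s\xi)\,\xi]}s,\qquad\|\nabla G\|\le\frac1\rho,\qquad\|\nabla^2G\|_{\mathrm F}\le H:=\frac{\sqrt2}{\rho^2}.\tag2$$
For the last bound, note that $\nabla^2G(u)=s^{-2}\mathbb E[h(u+s\xi)(\xi\xi^\top-I)]$, and that $\xi^\top S\xi$ has variance $2\|S\|_{\mathrm F}^2$ for symmetric $S$.

### A.2. The dataset

Take $c$ sufficiently small. Put $L=\log(1/\delta)$ and
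$$n_0=\lceil12\alpha\lambda n/\gamma\rceil,\quad k=\min\{n_0,\lfloor L/(6\epsilon)\rfloor\},\quad p=\lceil n_0/k\rceil,\quad a=\frac{pk}{\lambda n}.$$
Since $\alpha\lambda n\ge1$, we have $n_0\le13\alpha\lambda n/\gamma$ and $12\alpha/\gamma\le a\le26\alpha/\gamma$. Hence $Bpk=Ba\lambda n\le n$.

Independently for each patch $b$, draw independent standard Gaussian vectors $v_1,\dots,v_N,m',\zeta_1,\dots,\zeta_p$ in $\mathbb R^D$. Put
$$m=\eta\sum_iv_i,\qquad\mu=m+\rho m',\qquad\tilde x_l=\mu+\rho\zeta_l,\qquad x_l^b=\psi_b(\tilde x_l/\|\tilde x_l\|).$$
The dataset contains $k$ copies of each $(x^b_l,+1)$. Its remaining entries are copies of one fixed point, with alternating labels.

Let $w=(\lambda n)^{-1}\sum_iy_i\phi(x_i)$. Condition 3 of Definition 3 gives $\|w\|\le a\sqrt{2B}+1/(\lambda n)\le1$. So every margin under $w$ is at most $1$, and $-y_i\phi(x_i)$ is a subgradient of the $i$-th loss at $w$. It follows that $w^*=w$. For $z$ in patch $b$,
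$$\Big|f^*(z)-\frac ap\sum_lK(x_l^b,z)\Big|\le\frac{a\gamma}2+\alpha.\tag3$$

The user is given only the vectors $v_i$. It assigns each patch its own block of $M=\lfloor T/B\rfloor\ge N/\rho^2$ rounds, and runs Algorithm 1 there with threshold $a\theta$. In leftover rounds it submits a fixed point.

Changing $k$ points gives privacy parameters $\epsilon'=k\epsilon\le L/6$ and $\delta'=ke^{k\epsilon}\delta$. We have $p\le1+12n_0\epsilon/L$, and so
$$p\sqrt L\le\sqrt L+\frac{156\,\alpha}{\gamma\sigma}\le(\sqrt c+156c)\sqrt D .$$
Also $p^2\delta'\le n^2\delta^{5/6}\le c^{1/6}$. Therefore
$$p^2(2\epsilon'+5+4D\delta')\le\rho^8D.\tag4$$
In particular, $D\ge\rho^{-8}$ and $p/D\le\rho^8$.

The next lemma is our only use of privacy.

**Lemma 11** (Fingerprinting). *Fix a patch. Every square-integrable vector $V$ computed from the user's view satisfies*
$$|\mathbb E\langle V,m'\rangle|\le\rho^4\sqrt D\,\|V\|_{L_2}.$$

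*Proof.* The Gaussian vector $m'-\sum_l\zeta_l$ is uncorrelated with every $v_i$ and every $\tilde x_l$. It is therefore independent of the view, and $\mathbb E\langle V,m'\rangle=\sum_l\mathbb E\langle V,\zeta_l\rangle$.

Let $\hat V=V/\|V\|$, with $\hat V=0$ if $V=0$. Suppose the dataset is built with an independent copy of $\zeta_l$. This changes $k$ points and makes $\hat V$ independent of $\zeta_l$. Comparing the two experiments gives
$$\Pr[\langle\hat V,\zeta_l\rangle^2>x]\le\min\{1,e^{\epsilon'-x/2}\}+\min\{\delta',\Pr[\|\zeta_l\|^2>x]\}.$$
Integrate over $x\ge0$, using $\Pr[\|\zeta_l\|^2>x]\le2^{D/2}e^{-x/4}$ for $x\ge4D$. The result is $\mathbb E\langle\hat V,\zeta_l\rangle^2\le2\epsilon'+5+4D\delta'$. Now apply Cauchy–Schwarz and (4). □

Let $W$ consist of the tape $r$ and the vectors $\mu,\zeta_l$ of all patches. It determines the dataset. For patch $b$, let $\omega^b=(\omega_1,\dots,\omega_N)$, where $\omega_i=(v_i,t_i,\xi_i)$. Put $\mathcal I_b=I(\omega^b;\Lambda\mid W)$.

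The $\omega^b$ are independent given $W$. Conditioning on all the $\mu$ and $\zeta_l$ fixes the dataset and leaves a valid user. Hence
$$\sum_b\mathcal I_b\le I(\omega^1,\dots,\omega^B;\Lambda\mid W)\le\mathcal I.\tag5$$

### A.3. Analysis of Algorithm 1

Fix a patch with $\mathcal I_b\le\rho^8D$. Let $h_t(q)\in\{\pm1\}$ be the sign that would be recorded if $q$ were asked in round $t$. The function $h_t$ is determined by $W$ and $\ell_{<t}$.

**Proposition 12.** *For a uniformly random free round $t$ of this patch,*
$$\mathbb E\,h_t(q_{\rm near})-\mathbb E\,h_t(q_{\rm far})\le\rho\qquad\text{and}\qquad\mathbb E\|q_{\rm near}-m\|^2\le4\rho^2D .$$

We reveal the complete log first, and then the steps of the walk in order. Let $\mathcal F_i$ be generated by $(W,\Lambda,\omega_1,\dots,\omega_i)$. Let $\mathcal H_i$ be generated by $\mathcal F_i$ and all of $v_1,\dots,v_N$. Every $h_t$ is $\mathcal F_0$-measurable. By induction on $i$, the sign $Y_i$ and all $u_i^t,s_i^t$ are $\mathcal F_i$-measurable. The vector $m'=(\mu-m)/\rho$ is $\mathcal H_0$-measurable.

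Let $Q_i=\mathrm{Unif}(A_i)\times N(0,I)$. This is the law of $(t_i,\xi_i)$ given all the generators of $\mathcal H_{i-1}$ other than the log. Define:

- $\iota_i$, the expected divergence from $Q_i$ of the law of $(t_i,\xi_i)$ given $\mathcal H_{i-1}$;
- $\iota_i'$, the expected divergence from $N(0,I)$ of the law of $v_i$ given $\mathcal F_{i-1}$.

Both are conditional mutual informations, and the chain rule gives
$$\sum_i\iota_i\le\mathcal I_b,\qquad\sum_i\iota_i'\le I(\omega^b;W,\Lambda)=\tfrac D2\log(1+\rho^{-2})+\mathcal I_b\le5D.\tag6$$
We write $\mathbb E_{Q_i}$ for the expectation over $(t_i,\xi_i)\sim Q_i$ with $\mathcal H_{i-1}$ held fixed. Under it, $Y_i$, $j_i$ and $\beta_i$ are treated as functions of $(t_i,\xi_i)$.

Define
$$G_i^t(u)=\mathbb E_\xi h_t(u+s_i^t\xi),\qquad g_i^t=\nabla G_{i-1}^t(u_{i-1}^t),\qquad\Phi_i=\frac1{|A_{i+1}|}\sum_{t\in A_{i+1}}G_i^t(u_i^t).$$
Here $A_{N+1}$ is the set of free rounds. For a given $i$, let $J=|A_i|\ge M/2$, and let $g_i^{(j)}$ be the value of $g_i^t$ at the $j$-th round of $A_i$. Put
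$$F_i^j=\frac1J\sum_{j'>j}g_i^{(j')},\qquad\Psi_i=\|F_i^0\|^2+\frac1J\sum_{j=1}^J\|F_i^j\|^2,\qquad\Gamma^2=\frac DN\sum_i\mathbb E\Psi_i .$$
The vectors $F_i^j$ are $\mathcal F_{i-1}$-measurable and have norm at most $1/\rho$. Finally, let
$$\pi_j=\frac{J+j}{2J},\qquad X_i=\beta_iY_i\langle F_i^{j_i},\xi_i\rangle .$$
By (2),
$$\mathbb E_{Q_i}[\beta_iY_i\xi_i\mid j_i=j]=\rho\,\pi_j\,g_i^{(j)}.\tag7$$

**Lemma 13** (Telescoping).
$$\mathbb E\Phi_N-\mathbb E\Phi_0\le\eta\sum_i\mathbb E\langle F_i^0,v_i\rangle-\rho^4\eta\sum_i\mathbb EX_i+8\rho^2 .$$

*Proof.* Fix $i$. We apply Theorem 9(2) twice to conditional laws, with independent auxiliary randomness.

First, couple $v_i$ with a vector $\tilde v$ that is standard Gaussian given $\mathcal F_{i-1}$. We get $\mathbb E\|v_i-\tilde v\|^2\le2\iota_i'$.

Second, condition on $(\mathcal H_{i-1},t_i)$. Then $Y_i$ is a function of $\xi_i$. The map $\xi_i\mapsto Y_i\xi_i$ sends $N(0,I)$ to a law of density at most $2$ relative to $N(0,I)$. By data processing, it increases the divergence from $N(0,I)$ by at most $\log2$. So we can couple $Y_i\xi_i$ with a vector $\tilde\xi$ that is standard Gaussian given $(\mathcal H_{i-1},t_i,\tilde v)$, with $\mathbb E\|Y_i\xi_i-\tilde\xi\|^2\le2(\iota_i+\log2)$.

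For $t\in A_i$, let $\tilde u^t=u_{i-1}^t+\eta(\tilde v-\kappa_i^t\tilde\xi)$. Then
$$\|u_i^t-\tilde u^t\|\le e_i:=\eta\big(\|v_i-\tilde v\|+\rho^4\|Y_i\xi_i-\tilde\xi\|\big).$$
The variance of $\tilde u^t-u_{i-1}^t$ is exactly the variance removed from the smoothing. Average first over $\tilde\xi$ and then over $\tilde v$, applying Theorem 9(3) at each stage for the gradient. This gives
$$\mathbb E[G_i^t(\tilde u^t)\mid\mathcal F_{i-1}]=G_{i-1}^t(u_{i-1}^t),\qquad\mathbb E\big[\|\nabla G_i^t(\tilde u^t)-g_i^t\|^2\mid\mathcal F_{i-1}\big]\le2\eta^2H^2 .$$
Taylor's theorem at $\tilde u^t$ gives
$$G_i^t(u_i^t)\le G_i^t(\tilde u^t)+\langle g_i^t,u_i^t-\tilde u^t\rangle+\|\nabla G_i^t(\tilde u^t)-g_i^t\|\,e_i+\tfrac H2e_i^2 .$$
Average over $t\in A_i$ and take expectations. The terms linear in $\tilde v$ and $\tilde\xi$ vanish. Deleting $t_i$ from $A_i$ changes an average of numbers in $[-1,1]$ by at most $2/J$. Thus
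$$\mathbb E\Phi_i-\mathbb E\Phi_{i-1}\le\eta\,\mathbb E\langle F_i^0,v_i\rangle-\rho^4\eta\,\mathbb EX_i+\sqrt2\eta H\|e_i\|_{L_2}+\tfrac H2\|e_i\|_{L_2}^2+\tfrac2J .$$
By (6) and $D\ge\rho^{-8}$,
$$\sum_i\|e_i\|_{L_2}^2\le20D/N+4\rho^8(\log2+\mathcal I_b/N)\le4\rho^8 .$$
By Cauchy–Schwarz, the two terms containing $e_i$ sum over $i$ to at most $4\rho^2+3\rho^6\le5\rho^2$. The last terms sum to at most $2N/(M-N)\le3\rho^2$. □

**Lemma 14** (The probes push downhill).
$$\rho^4\eta\sum_i\mathbb EX_i\ge\tfrac15\rho^3\Gamma^2-\rho^4 .$$

*Proof.* Fix $i$ and drop it from the notation. Since $g^{(j)}/J=F^{j-1}-F^j$, equation (7) gives
$$\mathbb E_QX=\rho\sum_{j=1}^J\pi_j\langle F^j,F^{j-1}-F^j\rangle=\frac\rho2\sum_{j=1}^J\pi_j\Big(\|F^{j-1}\|^2-\|F^j\|^2-\frac{\|g^{(j)}\|^2}{J^2}\Big).$$
Sum by parts, using $\pi_1\ge1/2$, $\pi_{j+1}-\pi_j=1/(2J)$ and $F^J=0$. We obtain
$$\mathbb E_QX\ge\frac\rho4\Psi-\frac1{M\rho}.$$
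Under $Q$ and given the rank $j$, we have $|X|\le\|F^j\|\,|Z|\le|Z|/\rho$ for a standard normal $Z$. Use $e^{-x}\le1-x+\tfrac12x^2e^{|x|}$ and $\mathbb E[Z^2e^{\rho|Z|}]\le2$ to get
$$\log\mathbb E_Qe^{-\rho^2X}\le-\rho^2\,\mathbb E_QX+\rho^4\Psi .$$
Theorem 9(1), applied conditionally on $\mathcal H_{i-1}$, now yields
$$\mathbb EX_i\ge\frac\rho5\,\mathbb E\Psi_i-\frac1{M\rho}-\frac{\iota_i}{\rho^2}.$$
Sum over $i$ and multiply by $\rho^4\eta=\rho^6/D$. The first term becomes $\rho^3\Gamma^2/5$. The other two contribute at most $\rho^7/D+\rho^{12}\le\rho^4$. □

**Lemma 15** (Sums of probes). *Let $\chi_i=f_i(t_i)Y_i\xi_i$, where $f_i$ is an $\mathcal H_{i-1}$-measurable function with $|f_i|\le1$. Let $R=\eta\sum_i(\chi_i-\mathbb E_{Q_i}\chi_i)$. Then*
$$\|R\|_{L_2}\le2\sqrt D\qquad\text{and}\qquad|\mathbb E\langle R,m'\rangle|\le3\rho^4D .$$

*Proof.* Write $R=R_1+R_2$, where $R_1=\eta\sum_i(\chi_i-\mathbb E[\chi_i\mid\mathcal H_{i-1}])$. This is a sum of martingale differences. So $\mathbb E\|R_1\|^2\le D$ and $\mathbb E\langle R_1,m'\rangle=0$. By Lemma 10 and (6),
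$$\|R_2\|_{L_2}\le3\eta\sum_i\sqrt{\iota_i}\le3\sqrt{\mathcal I_b}\le3\rho^4\sqrt D .$$
Both claims follow, since $\|m'\|_{L_2}=\sqrt D$. □

**Lemma 16** (The steps gain little).
$$\eta\sum_i\mathbb E\langle F_i^0,v_i\rangle\le5\rho^3\Gamma+5\rho^4 .$$

*Proof.* Let $\mathbb E_i$ denote conditional expectation given $(W,\omega_{<i})$, without the log. Under this conditioning, $v_i$ and $m'$ are Gaussian with covariance at most $I$. The vector $v_i-(\eta/\rho)m'$ is uncorrelated with $\mu$ and with $v_1,\dots,v_{i-1}$. Hence $\mathbb E_iv_i=(\eta/\rho)\mathbb E_im'$, and
$$v_i=(v_i-\mathbb E_iv_i)-\frac\eta\rho(m'-\mathbb E_im')+\frac\eta\rho m'.$$
We bound the contributions of the three terms in turn.

*First term.* Let $I_i=I(v_i;\Lambda\mid W,\omega_{<i})$, so that $\sum_iI_i\le\mathcal I_b$. Since $F_i^0$ is $\mathcal F_{i-1}$-measurable, Lemma 10 bounds the contribution by
$$3\eta\sum_i\|F_i^0\|_{L_2}\sqrt{I_i}\le3\Gamma\sqrt{\mathcal I_b/D}\le3\rho^4\Gamma .$$

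*Second term.* The vector $m'$ is a function of $(W,\omega^b)$, so $I(m';\Lambda\mid W,\omega_{<i})\le\mathcal I_b$. Lemma 10 bounds the contribution by
$$\frac3{\rho N}\sum_i\|F_i^0\|_{L_2}\sqrt{\mathcal I_b}\le3\rho^3\Gamma .$$

*Third term.* The contribution is $\rho^{-1}\mathbb E\langle\bar F,m'\rangle$, where $\bar F=N^{-1}\sum_iF_i^0$ satisfies $\|\bar F\|_{L_2}\le\Gamma/\sqrt D$. The user can compute
$$V=\frac1N\sum_i\frac{Y_i\xi_i}{s_{i-1}^{t_i}}.$$
Apply Lemma 15 with $f_i(t)=\rho/s_{i-1}^t$. By (2), $\mathbb E_{Q_i}\chi_i=\rho F_i^0$, so $V-\bar F=(\rho/D)R$. Lemmas 11 and 15 give
$$\mathbb E\langle\bar F,m'\rangle\le\rho^4(\Gamma+2\rho)+3\rho^5 .$$
So this contribution is at most $\rho^3\Gamma+5\rho^4$. Adding the three bounds proves the lemma. □

*Proof of Proposition 12.* Lemmas 13, 14 and 16 give
$$-2\le\mathbb E\Phi_N-\mathbb E\Phi_0\le5\rho^3\Gamma-\tfrac15\rho^3\Gamma^2+9\rho^2\le10\rho^2.\tag8$$
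The coins of a free round are independent of the schedule and of everything before that round. So $\mathbb E\,h_t(q_{\rm near})=\mathbb E\Phi_N$. Likewise $\mathbb E\,h_t(q_{\rm far})$ differs from $\mathbb E\Phi_0$ by at most $2N/M\le2\rho^2$. This proves the first claim.

Inequality (8) also gives $\rho^3\Gamma^2\le14$. This is immediate if $\Gamma\le100$, and otherwise (8) implies $0.15\rho^3\Gamma^2\le2.01$.

For a free round $t$,
$$m-u_N^t=\rho^4\eta\sum_i\chi_i^t,\qquad\text{where }\chi_i^t=\beta_i\mathbf 1[t_i\le t]\,Y_i\xi_i .$$
If $t$ has rank $j$ in $A_i$, then (7) and summation by parts give
$$\|\mathbb E_{Q_i}\chi_i^t\|=\rho\Big\|\sum_{j'\le j}\pi_{j'}(F_i^{j'-1}-F_i^{j'})\Big\|\le\rho\Big(\|F_i^0\|+\|F_i^j\|+\frac1{2J}\sum_{j'=1}^J\|F_i^{j'}\|\Big).$$
The mean square of this bound over $t\in A_i$ is at most $3.25\rho^2\Psi_i$. For nonnegative quantities, an average over the free rounds is at most $1.01$ times the average over any $A_i$. So for a random free round, $\|\mathbb E_{Q_i}\chi_i^t\|_{L_2}\le2\rho\sqrt{\mathbb E\Psi_i}$.

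Apply Lemma 15 for each fixed $t\in A_1$, and pass to a random free round in the same way. We obtain
$$\|m-u_N^t\|_{L_2}\le3\rho^4\sqrt D+2\rho^3\Gamma\sqrt D\le\big(3\rho^4+2\sqrt{14}\,\rho^{3/2}\big)\sqrt D\le\rho\sqrt D .$$
Finally, $q_{\rm near}-u_N^t$ is conditionally centered and has second moment at most $2\rho^2D$. This proves the second claim. □

### A.4. Proof of Theorem 4

Suppose that $\mathcal I\le\rho^8BD/2$. By (5), at least half of the patches have $\mathcal I_b\le\rho^8D$. Consider a random free round of such a patch.

Call the near query *typical* if
$$\|m\|\ge\sqrt D/2,\qquad\|q_{\rm near}-m\|\le20\rho\sqrt D,\qquad\|\tilde x_l-m\|\le2\rho\sqrt D\ \text{ for all }l .$$
By Proposition 12 and Chebyshev's inequality, this fails with probability at most $0.01+(4+2p)/D$. For any nonzero $q$,
$$\left\|\frac q{\|q\|}-\frac m{\|m\|}\right\|\le\frac{2\|q-m\|}{\|m\|}.$$
So after normalization, a typical near query is within $88\rho\le1$ of every $\tilde x_l/\|\tilde x_l\|$, and has inner product at least $1/2$ with each. By (3), its true value is at least $a\theta+5\alpha$.

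Call the far query *typical* if all these inner products are at most $1/4$ in absolute value. Its direction is uniform and independent of the data, so this fails with probability at most $16p/D$. By (3), a typical far query has true value at most $a\theta-5\alpha$.

Proposition 12 gives
$$\Pr[h_t(q_{\rm near})=-1]+\Pr[h_t(q_{\rm far})=+1]\ge1-\rho/2 .$$
Hence, with probability at least $\frac12(0.995-0.011)\ge0.49$, the query asked is typical and is answered on the wrong side of $a\theta$. The error is then at least $5\alpha$.

The free rounds of these patches number at least $0.49T$. The average error is therefore at least $0.49^2\cdot5\alpha>\alpha$. Averaging over the $\mu$ and $\zeta_l$, some fixed dataset with $\|w^*\|\le1$ and some user have average error above $\alpha$. This contradicts accuracy. □

## B. Interactive Model: Upper Bound

*Proof of Theorem 5.* The answers depend on the dataset only through $\hat w$, which proves privacy. Let $U=\lceil\alpha_0^{-2}\rceil$. There are at most $(2T|\mathcal N|+1)^U$ logs, and $|\mathcal N|\le(1+2L_\phi/\alpha_0)^d$. This proves the retention bound.

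For accuracy, fix the dataset and the user's coins. Each test point is determined by its round and by the rounds and signs of the earlier updates. So all rounded test points lie in a set of size at most $(3T)^{U+1}$ that does not depend on the noise. Except with probability
$$(3T)^{U+1}e^{-\alpha_0^2/(32\sigma^2)}\le\alpha_0/2,$$
every point $\bar z$ of this set has $|\langle\hat w-w^*,\phi(\bar z)\rangle|\le\alpha_0$. The displayed inequality holds for large enough $C$.

On this event, each update has $\mathrm{sign}(\Delta)\langle w^*-w,\phi(\bar z)\rangle>\alpha_0$. It therefore lowers $\|w^*-w\|^2$ by more than $\alpha_0^2$. Since $\|w^*\|\le1$, the limit of $U$ updates is never reached. Every answer is then within $3\alpha_0$ of $f^*(\bar z)$, and so within $4\alpha_0$ of $f^*(z_t)$. Off this event the error is at most $2$. The expected error is thus at most $5\alpha_0=\alpha$. □

*Proof of Corollary 6.* The Gaussian kernel has $L_\phi=\sqrt2/\tau$. Part 1 follows from Theorem 7, and the upper bound in part 2 from Theorem 5.

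For the lower bound, let $c_0$ be the constant of Theorem 4. Apply that theorem with $D=d$, $\gamma=0.07$ and $B=\lfloor c_0\gamma^2/\alpha^2\rfloor$. These patches exist by (1). The remaining hypotheses hold because $Bd^2/c_0\le d^2/\alpha^2\le T$ and $\alpha\ge\sqrt\sigma\ge\sigma\ge1/(\lambda n)$. □

## C. Non-Interactive Setting

*Proof of Theorem 7.* Form $\hat w$ as in Algorithm 2, using a $(\sigma/L_\phi)$-net. Write its noise as $\sigma_0g$, where $\sigma_0=4\sigma$ and $g$ is standard Gaussian. Let $\varphi_t$ be the feature vector of the rounded test point. Answer $\langle\hat w,\varphi_t\rangle+\nu Z_t$, where the $Z_t$ are independent standard normals read from the tape. This predictor is private and logs nothing. Rounding contributes at most $\sigma$ to the error.

First take $\nu=0$. The set $\phi(\mathcal X)$ lies in the unit ball and has an $x$-net of size $(1+2L_\phi/x)^d$ for every $x>0$. Dudley's entropy bound (see Boucheron et al., 2013) gives
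$$\mathbb E\max_{\bar z}|\langle g,\phi(\bar z)\rangle|=O\Big(1+\int_0^2\sqrt{d\log(1+2L_\phi/x)}\,dx\Big)=O\big(\sqrt{d\log(2+L_\phi)}\big).$$

Next take $\nu=\sigma_0T^{1/4}$, and fix the dataset and the user's coins. The answers are equivalent to the observations $o_t=\sigma_0\langle g,\varphi_t\rangle+\nu Z_t$. Given $o_1,\dots,o_{t-1}$, the vector $g$ is Gaussian with some covariance $\Sigma\preceq I$. Its conditional mean is a martingale whose next increment has second moment
$$\frac{\sigma_0^2\|\Sigma\varphi_t\|^2}{\sigma_0^2\varphi_t^\top\Sigma\varphi_t+\nu^2}\le\frac{\sigma_0^2}{\nu^2}.$$
Since $\varphi_t$ is determined by the earlier observations,
$$\mathbb E\,o_t^2\le\nu^2+\sigma_0^2+T\sigma_0^4/\nu^2\le3\sigma_0^2\sqrt T .$$
The better of the two choices of $\nu$ gives the theorem. □

*Proof of Corollary 8.* For the upper bound, use Theorem 7 or always answer zero. For the lower bound, let $\gamma$ be the gap of the unit sphere as a patch. Apply Theorem 4 with
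$$B=1,\qquad D=\min\{d,\lfloor\sqrt{cT}\rfloor\},\qquad\alpha=\min\{c\gamma^2,\ c\gamma\sigma\sqrt D\}.$$
For large enough $C'$ we have $\alpha\ge1/(\lambda n)$ and $\log(1/\delta)\le cD$, so its hypotheses hold. Finally, $\alpha=\Omega(\alpha^*)$ and $D=\Omega(\min\{d,\sqrt T\})$. □
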